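# Learning Versus Verifying: The Instance-Wise Cost of Multi-Fidelity Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent with a chain of optimistic simulators must decide what to sample and at which fidelity. We compare its cost, on each individual chain, with that of the best verifier: an algorithm that is given the chain in advance and only has to rule out hidden rewards. We assume episodic tasks, Gaussian reward noise, generative simulators, optimism with margin $\eta$, and an arbitrary finite class $\mathcal M$ containing the chain. With generative access to the target task as well, one algorithm finds an $\epsilon$-optimal policy at $O(1+\log|\mathcal M|)$ times the cost of verification to accuracy $\epsilon\eta/16$, plus an additive term. The factor does not depend on the horizon, the accuracy, the prices or the number of simulators. The additive term depends on the states and actions only through $\log|\mathcal M|$. If the target allows only trajectories, the same holds once the verifier's price for a real sample is multiplied by $O(H^4/(\epsilon\eta))$, where $H$ is the horizon. We characterize the cost of verification up to logarithms, and give lower bounds showing that each kind of overhead is needed. The guarantees concern sampling cost, not computation.**

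***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulation, Sample Complexity, Instance Optimality**

## I. INTRODUCTION

Simulators are cheap and robots are expensive, so a learning agent should bring to the robot only those questions that its simulators cannot settle. Cutler, Walsh and How [1] built *multi-fidelity reinforcement learning* (MFRL) on this principle. Their simulators form a chain in which each level overestimates the optimal values of the next, up to a known tolerance.

For bandits, they prove that every suboptimal action tried in the real world had to be tried there. For problems with many states, they note that their argument gives no such guarantee. Their multi-state bounds instead count the parameters of a model learned in the "Knows What It Knows" (KWIK) framework [2]. This leaves the basic question open: what is a particular chain of simulators worth, and can an agent that does not know the chain obtain that value?

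We answer it by comparing the learner with a *verifier*. The verifier is designed for one chain and knows its dynamics and nominal rewards. It only has to avoid a wrong answer if some rewards have secretly been raised. It can refute each poor plan wherever that is cheapest, sample coarsely where gaps are large, and spot-check regions too large to visit. Its cost can therefore be far below the number of state/action pairs that survive pruning.

Our contributions, under the assumptions of Section III, are the following.

1. An explicit covering program gives the cost of verification on every chain, up to logarithms (Theorem 1).
2. Given any finite class $\mathcal M$ containing the chain, and generative access at all levels, a learner pays $O(\log(|\mathcal M|/\delta))$ times the sum of this program's value and a term independent of the state space (Theorem 2). Here $\delta$ is the failure probability, and the program is evaluated at accuracy $\epsilon\eta/16$. For $\delta\le1/|\mathcal M|$, the leading term is within a universal constant of the best verifier. Restricting the real world to trajectories changes only the price of real samples.
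3. Lower bounds show why the factor $\log|\mathcal M|$, the additive term and the change of price are present, and why the simulators must be generative (Theorem 3).

The class need not be KWIK learnable, and simulators may omit variables. The main step is to show that whenever an estimated chain is much harder to verify than the true one, a cheap experiment exposes an error in the estimate.

## II. RELATED WORK

Optimistic value functions are known to reduce exploration [3], [4], and later analyses treat imperfect predictions and reward shaping [5], [6]. These bounds count the states or pairs that a given heuristic fails to prune. They do not price the heuristic or compete with every algorithm on a given problem. Jiang [7] studies a known simulator that is wrong at a few pairs. Our question is closer to the optimal efficiency of A* [8], which concerns deterministic search with a free heuristic. Ties and inconsistent heuristics limit that theory, and both have counterparts here.

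Multi-fidelity bandits are well understood [9], and Poiani et al. [10] attain the optimal identification cost as $\delta\to0$. For a single tabular Markov decision process (MDP), instance-dependent guarantees appear in [11]–[14]. Programs like ours go back to Graves and Lai [15], and our lower bound is the usual change of measure [16].

The closest general theory is that of Wagenmaker and Foster [17]. They approach the Graves–Lai regret of a model class after a burn-in governed by their allocation-estimation coefficient. For tabular MDPs their bound on it is polynomial in the number of states. We borrow their pattern of choosing, around an online estimate, an allocation that is either adequate or informative. Our benchmark differs, since its alternatives are reward increases and not members of the class. For this benchmark we remove all structural conditions on the class.

Xie et al. [18] bound online learning by coverability times the log-size of a class. Our program refines coverability by accounting for gaps, prices and simulators (Proposition 1). Reducing decision making to online prediction follows [19]. Relating learning to verification through $\log|\mathcal M|$ is classical for worst-case query learning [20], and competing with an algorithm that is told the input is the viewpoint of [21].

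## III. BACKGROUND AND ASSUMPTIONS

### A. Simulator Chains

There are $D$ levels $\Sigma_1,\dots,\Sigma_D$, and $\Sigma_D$ is the real world. Each is an episodic MDP with finitely many states and actions, and its states are arranged in layers $1,\dots,H$. Real episodes begin at $s_1$. Let $X_d$ be the state/action pairs of level $d$, and let $X$ be their disjoint union. We write $\langle f,g\rangle=\sum_{x\in X}f(x)g(x)$.

For $d>1$, a known map $\phi$ sends states of $\Sigma_d$ to states of $\Sigma_{d-1}$ with the same layer and actions, and $\phi(s,a)=(\phi s,a)$. It may be many-to-one, as when a simulator omits variables.

A *chain* $M=(r,P)$ specifies the mean rewards and transitions at all levels. A sample of $x$ returns a reward from $\mathcal N(r(x),1)$ and, independently, a next state from $P(\cdot|x)$. For $x\in X_d$ it costs $c(x)=c_d>0$. The prices are arbitrary, and $c_{\min}$ is the smallest.

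Let $Q^*(x)$ and $V^*(s)$ be the optimal values within each level. For a possibly randomized real policy $\pi$, let $J_M(\pi)$ be its value and $z^\pi_M(x)$ its probability of visiting $x$. Put $V^*(M)=\max_\pi J_M(\pi)$.

Fix nonnegative $\bar r_1,\dots,\bar r_H$ with sum one. A chain is *standard* if its mean rewards in layer $h$ lie in $[0,\bar r_h]$, so that its values lie in $[0,1]$. Fix also known tolerances $\beta_d\ge0$.

**Definition 1.** *A chain is* optimistic *if $Q^*(x)\le Q^*(\phi x)+\beta_{d-1}$ for all $d>1$ and $x\in X_d$. It has* margin *$\eta\in(0,1]$ if the inequalities for $d=D$ hold with $\eta$ to spare.*

Optimism is the condition of [1]. Any optimistic chain acquires margin $\eta$ when $\beta_{D-1}$ is increased by $\eta$. For $D=1$ we take $\eta=1$.

### B. Capped Values and Correct Answers

The planner of [1] uses each level as a ceiling for the next. With complete information, such a planner computes

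$$Q_M(x)=\min\{2,\ r(x)+PV_M(x),\ Q_M(\phi x)+\beta_{d-1}\},\qquad V_M(s)=\max_aQ_M(s,a). \tag{1}$$

The last term in the minimum is absent at level 1, and $V_M=0$ after layer $H$. The constant 2 serves as a loose maximum value. We call $W(M)=V_M(s_1)$ the *capped value*. Induction gives $W(M)\le V^*(M)$ for every chain, and $Q_M=Q^*$ for standard optimistic chains.

**Definition 2.** *An answer $(\pi,v)$ is* $\epsilon$-correct *for $M$ if $W(M)-\epsilon\le v\le J_M(\pi)$.*

On a standard optimistic chain, this asks for an $\epsilon$-optimal policy together with a guarantee of its value. If optimism fails, it asks only for the value that the ceilings permit.

### C. Simulator Assumptions and Objectives

**Assumption 1.** *The learner knows a finite class $\mathcal M$ of standard chains that contains the true chain.*

**Assumption 2.** *Any simulator pair can be sampled directly. The real world either allows the same (case G) or allows only complete episodes from $s_1$, at cost $Hc_D$ each (case T).*

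A *bonus* is a function $b:X\to[0,2]$, and $M+b$ is the chain with rewards $r+b$. When $r\ge0$, truncating a larger increase at 2 does not affect (1).

**Definition 3.** *A* verifier *for $M$ is an algorithm, with generative access to all levels and the option to abstain, such that:*

1. *on every $M+b$, it returns an answer that is not $\gamma$-correct with probability at most $\delta$;*
2. *on $M$, it returns a $\gamma$-correct answer at cost at most $B$ with probability at least $1-\delta$.*

*We write $\mathrm{OPT}_{\gamma,\delta}(M)$ for the infimum of the possible $B$.*

Our objective is a single learner whose cost is comparable to $\mathrm{OPT}_{\gamma,\delta}(M)$ on each chain. We measure the total cost up to stopping, whereas [1] counts suboptimal steps in a discounted task. Throughout, $\gamma\in(0,1)$ denotes an accuracy, $\delta\le1/4$, and $C$ denotes universal constants.

## IV. THE COST OF VERIFICATION

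### A. A Covering Program

Suppose that each pair $x$ is sampled $y(x)$ times on average. A bonus is then noticeable roughly when $\langle y,b^2\rangle\ge1$. This suggests the program

$$\Gamma_\gamma(M)=\min_{y\ge0}\Big\{\langle c,y\rangle:\ \langle y,b^2\rangle\ge1\ \text{ for every bonus with } W(M+b)>V^*(M)+\gamma\Big\}. \tag{2}$$

It is feasible because $W$ is continuous, and the minimum is attained because $c>0$.

**Theorem 1.** *For every standard chain $M$, with $\Gamma=\Gamma_\gamma(M)$,*

$$\tfrac12\,\Gamma\ln\tfrac1\delta\ \le\ \mathrm{OPT}_{\gamma,\delta}(M)\ \le\ C\,\Gamma\ln\tfrac1\delta\,\ln^2(2+\Gamma/c_{\min}).$$

All proofs are in the Appendix. The upper bound uses the following spot check, a version of Levin's work-investment strategy from property testing [22].

**Lemma 1 (audit).** *Consider finitely many items $j$, each with a pair $x_j$, a weight $y_j\ge0$ and a prediction $m_j$. Suppose that $d_j=r(x_j)-m_j$ satisfies $|d_j|\le3$, and let $\Phi=\sum_jc(x_j)y_j$. There is a test that, with probability at least $1-\delta$, costs at most $C\Phi\ln(1/\delta)\ln^2(2+\Phi/c_{\min})$, accepts if $\sum_jy_jd_j^2\le2^{-11}$, and rejects if $\sum_jy_jd_j^2\ge1$.*

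### B. Bandit Example

Let $H=1$, and put $\Delta_{d,a}=V^*(M)+\gamma-r_d(a)-\sum_{j=d}^{D-1}\beta_j$. A bonus enters (2) exactly when some arm $a$ has $b_d(a)>\Delta_{d,a}$ at every level. The constraints therefore reduce to $\sum_dy_d(a)(\Delta_{d,a})_+^2\ge1$ for each $a$, and

$$\Gamma_\gamma(M)=\sum_a\ \min_{d:\,\Delta_{d,a}>0}\ \frac{c_d}{\Delta_{d,a}^2}.$$

Each arm is charged at the level where it is cheapest to refute. This is a priced version of Theorem 2 of [1].

The formula also shows why a margin is needed. Let $D=2$ and $\beta_1=0$. Suppose that all $n$ arms pay 1 in simulation, while in reality one pays 1 and the rest pay 0. Then $\Gamma_\gamma\to0$ as $c_1\to0$, but finding the good arm takes $\Omega(n)$ real pulls.

### C. Pruning with Many States

Assign to each pair $(s,a)\in X_d$ a level $j\le d$ such that

$$Q^*\big(\phi^{d-j}(s,a)\big)+\beta_j+\dots+\beta_{d-1}\le V^*(s). \tag{3}$$

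The choice $j=d$ is always allowed, and a choice $j<d$ is a pruning step as in Lemma 2 of [1]. A *descending run* starts at $s_1$, executes each chosen action at its assigned level, and continues from the resulting state of that level. Let $w(x)$ be the largest probability, over all ways of choosing actions, that such a run executes $x$.

**Proposition 1.** *For a standard chain and any such assignment, $\Gamma_\gamma(M)\le H\langle c,w\rangle/\gamma^2$.*

Real pairs are thus charged only if they are unpruned, and only in proportion to how often unpruned behavior can reach them.

## V. MULTI-FIDELITY LEARNING

Fix $\epsilon,\eta\in(0,1]$ and set $\gamma=\epsilon\eta/16$. Define

| | $p$ | $\tilde c_D$ |
|---|---|---|
| Case G | $Hc_D$ | $c_D$ |
| Case T | $3H^4c_D$ | $6H^4c_D/\gamma$ |

and put $\tilde c_d=c_d$ for $d<D$. Let $\tilde\Gamma(M)$ and $\widetilde{\mathrm{OPT}}(M)$ denote $\Gamma_\gamma(M)$ and $\mathrm{OPT}_{\gamma,\delta}(M)$ at the prices $\tilde c$. In case G these are the original quantities. Finally, let

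$$n_d=\binom{H+D-d}{D-d+1},\qquad F=\frac{32H}{\gamma^2}\Big(p+\sum_{d<D}n_dc_d\Big).$$

The quantity $F$ does not involve the states, the actions or the class. For fixed $D$ it is polynomial in $H$ and $1/\gamma$.

### A. Comparing Two Chains

The *discrepancy* between chains $(r,P)$ and $(r',P')$ is

$$e(x)=|r(x)-r'(x)|+\mathrm{TV}\big(P(\cdot|x),P'(\cdot|x)\big).$$

For a chain $N$, let $\sigma$ be a deterministic rule that is greedy for $Q_N$ at all levels. For $g:X\to\mathbb R$, define

$$Rg(x)=g(x)+\sum_{s'}P_N(s'|x)\,Rg(s',\sigma(s'))+Rg(\phi x),$$

omitting the second term in layer $H$ and the third at level 1. The *route measure* $\nu_N$ is given by $\langle\nu_N,g\rangle=Rg(s_1,\sigma(s_1))$. It sums over all ways of interleaving greedy steps with moves to lower levels.

On $X_D$ the route measure equals $z^\sigma_N$. Its mass on $X_d$ is $\sum_{j=0}^{H-1}\binom{j+D-d}{j}=n_d$.

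**Lemma 2.** *Let $N$ and $N'$ have nonnegative rewards and discrepancy $e$. Then:*

*(a) $W(N)\le W(N'+2e)$.*

*(b) $W(N)-W(N')\le2\sqrt{H\langle\nu_N,e^2\rangle}$.*

*(c) If $N$ is standard and $\pi$ is deterministic, then $J_N(\pi)-J_{N'}(\pi)\le\langle z_N^\pi,e\rangle$.*

### B. Choosing Experiments

Let $\hat M$ be the current estimate of the chain. An *experiment* is one of the following.

- A direct sample of a pair $x$, where allowed. Its *footprint* is the indicator of $x$ and its *price* is $c(x)$.
- In case T, an episode of a deterministic policy $\pi$. Its footprint is $z^\pi_{\hat M}$ and its price is $p$.

A *design* gives a nonnegative weight to each experiment. Footprints and prices extend linearly. The price of an episode exceeds its actual cost because its footprint is only an estimate, so it must be oversampled.

Solving (2) for $\hat M$ is not enough, since $\Gamma_\gamma(\hat M)$ may greatly exceed $\Gamma_\gamma(M)$. We instead fix a budget $G$ and find the best upper bound $v$ that this budget could verify if $\hat M$ were true. Duality then supplies a random bonus that prevents any better bound.

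If the true chain is cheap to verify, this bonus usually fails to raise its value. So either $v$ is already accurate, or the same bonus has different effects on $M$ and $\hat M$. By Lemma 2(b), such a difference shows up under the route measure, whose mass does not depend on the state space.

**Lemma 3.** *Let $\hat M$ be standard with deterministic optimal policy $\hat\pi$, and let $G\ge F$. Without knowing the true chain, one can construct a number $v$ and a design of price at most $10G$, with footprint $y$, as follows. Let $M$ be any chain with nonnegative rewards, let $e$ be its discrepancy from $\hat M$, and put $E=\langle y,e^2\rangle$. Then:*

*(a) $J_M(\hat\pi)\ge V^*(\hat M)-\frac\epsilon2\sqrt E$.*

*(b) If $E<1$, then $W(M)\le v$.*

*(c) If $E<1$, $M$ is standard and optimistic with margin $\eta$, and $G\ge2\tilde\Gamma(M)$, then $v\le V^*(\hat M)+\epsilon/2$.*

### C. The Algorithm

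The learner keeps two posteriors on $\mathcal M$, both initially uniform. One is updated with the recorded rewards and the other with the recorded next states, in each case conditionally on the recorded pair. The estimate $\hat M_t$ takes its mean rewards from the first posterior and its mean transitions from the second, so it is standard. Let $L=\ln(4|\mathcal M|/\delta)$.

**Algorithm 1.** For $G=F,2F,4F,\dots$, run the following phase.

1. Set $n=10G/c_{\min}$ and $T=4\lceil2^{19}nL\rceil$.
2. For each of $T$ rounds $t$:
   - Apply Lemma 3 to $\hat M_t$ and $G$, obtaining $\hat\pi_t$, $v_t$ and a design $\lambda_t$ with footprint $y_t$.
   - Call the round *closed* if $v_t\le V^*(\hat M_t)+\epsilon/2$.
   - Perform at most one experiment. Choose the sample $x$ with probability $\lambda_t(x)/n$, and the episode $\pi$ with probability $3H^3\lambda_t(\pi)/n$.
   - Record the sample, or one uniformly random step of the episode, and update the posteriors.
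3. If at least $T/2$ rounds of the phase are closed, let $I$ be the $T/4$ closed rounds with the largest $v_t$. Return the uniform mixture of the policies $\hat\pi_t$, $t\in I$, and the value $\min_{t\in I}v_t-\epsilon$.

The probabilities in step 2 sum to at most one, and the expected cost of a round is at most $10G/n$.

### D. Theoretical Analysis

**Theorem 2.** *Under Assumptions 1 and 2, let the true chain $M$ be optimistic with margin $\eta$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-correct answer at cost at most*

$$CL\big(\tilde\Gamma(M)+F\big)\ \le\ C'\Big(1+\frac{\ln|\mathcal M|}{\ln(1/\delta)}\Big)\widetilde{\mathrm{OPT}}(M)+CLF. \tag{4}$$

*In case G, one can append an audit, after which the algorithm may abstain. The guarantee above then holds with additional cost $C\Psi\ln(1/\delta)\ln^2(2+\Psi/c_{\min})$, where $\Psi=\Gamma_\gamma(M)+F$. Moreover, on every $N+b$ with $N\in\mathcal M$, the audited algorithm returns an answer that is not $\epsilon$-correct with probability at most $\delta$.*

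The second part shows that in case G the comparison does not rest on excusing the learner from hidden bonuses. The audited learner meets the verifier's requirement, at accuracy $\epsilon$, for all members of $\mathcal M$ at once.

Together with Proposition 1, Theorem 2 gives the explicit bound $CL(H\langle\tilde c,w\rangle/\gamma^2+F)$ for every finite class. The result is most useful when $\ln|\mathcal M|$ is much smaller than the number of pairs. For a discretized tabular class that factor is large, and a class with strong generalization may allow learning below the cost of verification.

## VI. LIMITS OF THE COMPARISON

In this section all prices are one and $\delta=1/4$. A *learner* for $\mathcal M$ returns an answer that is not $\epsilon$-correct with probability at most $1/4$ on each member. Its *cost* on $M$ is the least budget within which it answers correctly with probability at least $3/4$. We take $\epsilon=1/8$ except in part 3, and $\eta=1/8$ except in part 1.

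**Theorem 3.** *In each setting below there is a class of standard optimistic chains with margin $\eta$ such that every learner has the stated cost on some member $M$ with the stated property.*

1. *Case G, $D=1$, $H=2$, $k\ge1$, $n\ge8$. Here $|\mathcal M|=n^k$ and $\Gamma_\gamma(M)=O(n)$, and the cost is at least $kn/16$.*
2. *Case G, $D\ge2$, $H\ge3$, $n=\binom{H+D-2}{D-1}$. Here $|\mathcal M|=2n$ and $\Gamma_\gamma(M)=O(H^2)$, and the cost is at least $n/10$.*
3. *Case T, $D=2$, $H=3$, $\epsilon\le1/8$, $n=\lceil\gamma^{-2}\rceil$. Here $|\mathcal M|=O(n/\epsilon)$ and $\Gamma_\gamma(M)+F=O(n)$, and the cost is at least $n/(40\epsilon)$.*
4. *Both levels allow only episodes from the start state, $D=2$, $H=4$. Here $|\mathcal M|=2n$ and $\Gamma_\gamma(M)=O(1)$, and the cost is at least $n/10$.*
5. *Case G, $D=2$, $H=3$. Here $|\mathcal M|=2n$, a verifier required to be correct only on optimistic chains $M+b$ pays $O(1)$, and the cost is at least $n/10$.*

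Part 1 shows that the factor $\ln|\mathcal M|$ is necessary up to logarithms. In part 2, $n\ge n_1/H$, so the binomial growth of $F$ is necessary up to factors polynomial in $H$ and $D$. Part 3 shows that trajectories force a factor of nearly $1/\epsilon$. We do not claim that the powers of $H$ or $\eta$ are optimal.

In parts 3 and 4, each pair that the verifier needs is reached with certainty by some policy, so the gaps persist when it too must use trajectories. Part 4 thus identifies an essential role for generative simulators, which gave little benefit in the experiments of [1]. Part 5 explains why Definition 3 includes bonuses that break optimism.

## VII. CONCLUSIONS

The program (2) measures what a given chain of simulators is worth to an algorithm that already knows where to look. With generative simulators, a margin of optimism and a finite model class, an agent that does not know where to look can match it up to the overheads in (4). This extends the necessity guarantee for multi-fidelity bandits to stochastic problems with many states and missing variables. Algorithm 1 solves large optimization problems and switches levels freely. Making it computationally efficient, and limiting its switches, remain open.

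## APPENDIX

*Proof of Lemma 1:* If $\Phi=0$, accept. Otherwise put $\theta=2^{-11}$, $q=\theta/(1+\Phi/c_{\min})$, $\ell=\ln(2+\Phi/c_{\min})$ and $\kappa=C\ln(1/\delta)$.

For each item $j$ and each power of two $\alpha\le2$ with $\alpha^2\ge c(x_j)/(8\Phi)$, launch an independent $\mathrm{Poisson}(\kappa y_j\alpha^2)$ number of probes. A probe uses $O(\ell/\alpha^2)$ samples to estimate $d_j$ within $\alpha/4$, with probability at least $1-q$. It raises a flag if its estimate exceeds $\alpha/2$ in absolute value. The number of flags is Poisson with some mean $f$. Reject if there are at least $\kappa/32$ flags.

Suppose $\sum_jy_jd_j^2\ge1$. Items with $d_j^2<c(x_j)/(2\Phi)$ contribute at most $1/2$. Every other item has a permitted scale with $\alpha\le|d_j|<2\alpha$. Hence $f\ge\kappa(1-q)/8\ge\kappa/16$.

Suppose $\sum_jy_jd_j^2\le\theta$. The scales $\alpha<4|d_j|$ have $\sum\alpha^2\le22d_j^2$. At the other scales a flag has probability at most $q$, and $\sum\alpha^2\le6$. Since $q\sum_jy_j\le\theta$, we get $f\le28\theta\kappa\le\kappa/64$. Poisson tail bounds settle both cases with error at most $\delta/2$.

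Each item has $O(\ell)$ scales, so the expected cost is $O(\kappa\Phi\ell^2)$. Each probe costs $O(\Phi\ell)$. The Chernoff bound for a compound Poisson sum gives the cost bound with probability at least $1-\delta/2$. ■

*Proof of Theorem 1:* Take a verifier with budget $B$, halt it before it exceeds $B$, and let $y(x)$ be its expected number of samples of $x$ on $M$. Then $\langle c,y\rangle\le B$. Let $A$ be the event that it answers with $v\le V^*(M)$. This has probability at least $1-\delta$ on $M$. It has probability at most $\delta$ on any $M+b$ with $W(M+b)>V^*(M)+\gamma$.

By [16, Lemma 1], the sum over $x$ of $y(x)$ times the one-sample Kullback–Leibler divergence is at least the binary divergence between the two probabilities of $A$. Thus

$$\tfrac12\langle y,b^2\rangle\ge(1-2\delta)\ln\tfrac{1-\delta}{\delta}\ge\tfrac14\ln\tfrac1\delta .$$

So $2y/\ln(1/\delta)$ is feasible in (2), which proves the lower bound.

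For the upper bound, audit the nominal rewards with weights that solve (2). On acceptance return an optimal policy of $M$ and the value $V^*(M)$, and otherwise abstain. On $M+b$ this answer is incorrect only if $W(M+b)>V^*(M)+\gamma$, and then $\langle y,b^2\rangle\ge1$. Lemma 1 gives both requirements of Definition 3. ■

*Proof of Proposition 1:* Fix $b$ and put $\Delta(s)=V_{M+b}(s)-V^*(s)$. Let $x'$ be the pair executed for the action that is greedy in $M+b$ at $s$. By (1) and (3), $\Delta(s)\le b(x')+P\Delta(x')$. The occupancy $z$ of this descending run has mass $H$ and satisfies $z\le w$. Hence

$$\Delta(s_1)\le\langle z,b\rangle\le\sqrt{H\langle w,b^2\rangle},$$

and $Hw/\gamma^2$ is feasible in (2). ■

*Proof of Lemma 2:* All capped values lie in $[0,2]$. For any $V$ in this range, the backups $r+PV$ of the two chains differ by at most $2e$. Induction, upward in the level and backward in the layer, gives $Q_N\le Q_{N'+2e}$. This proves (a).

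For (b), let $\Delta=(Q_N-Q_{N'})_+$, and write $P^\sigma f(x)=\sum_{s'}P_N(s'|x)f(s',\sigma(s'))$. Since $V_N(s)-V_{N'}(s)\le\Delta(s,\sigma(s))$, equation (1) gives

$$\Delta(x)\le\max\{2e(x)+P^\sigma\Delta(x),\ \Delta(\phi x)\}.$$

We claim that $\Delta(x)\le2\sqrt{(H-h+1)\,Re^2(x)}$ in layer $h$, and use the same induction. The second term obeys this bound because $Re^2(\phi x)\le Re^2(x)$. By the Jensen and Cauchy–Schwarz inequalities, the first is at most

$$2e+2\sqrt{(H-h)P^\sigma Re^2}\le2\sqrt{(H-h+1)(e^2+P^\sigma Re^2)}.$$

Evaluating the claim at $(s_1,\sigma(s_1))$ proves (b).

For (c), let $U=\min\{1,V^\pi_{N'}\}$ and $\Delta=(V_N^\pi-U)_+$. Since $V_N^\pi\le1$ and $0\le U\le1$, we have $\Delta(s)\le e(x)+P_N\Delta(x)$ at $x=(s,\pi(s))$. Unrolling gives the claim. ■

*Proof of Lemma 3:*

**The upper bound $v$.** Let $\mathcal B(u)$ be the compact set of bonuses with $W(\hat M+b)\ge u$. Call $u$ *affordable* if some design of price at most $G$ has a footprint $y^1$ with $\langle y^1,b^2\rangle\ge1$ on all of $\mathcal B(u)$. Every $u>2$ is affordable, and $0$ is not. Let $v$ be the least affordable positive multiple of $\gamma$, with witness $y^1$.

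**The random bonus.** The number $v-\gamma$ is not affordable. Apply the minimax theorem to the designs of price at most $G$ and the convex hull of $\{b^2:b\in\mathcal B(v-\gamma)\}$. It gives a finitely supported random $b\in\mathcal B(v-\gamma)$ such that every experiment, with footprint $z$ and price $p_z$, satisfies

$$\mathbb E\langle z,b^2\rangle\le p_z/G. \tag{5}$$

We turn $b$ into a random bonus $b'$ with

$$W(\hat M+b')\ge v-2\gamma\ \text{ always},\qquad \mathbb E\,b'(x)^2\le\tilde c(x)/G\ \text{ for all }x. \tag{6}$$

In case G, take $b'=b$. In case T, let $Z=\{x\in X_D:\mathbb E\,b(x)^2>\tilde c_D/G\}$, and obtain $b'$ by setting $b$ to zero on $Z$. The second part of (6) is then immediate.

For the first part, (5) shows that every deterministic policy has $\sum_{x\in Z}z^\pi_{\hat M}(x)\le p/\tilde c_D=\gamma/2$. The lower levels are unchanged. Unrolling (1) along the rule $\sigma$ that is greedy for $\hat M+b$ therefore gives

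$$W(\hat M+b)-W(\hat M+b')\le\langle z^\sigma_{\hat M},b-b'\rangle\le\gamma.$$

**The design.** Use the footprint

$$y=9y^1+\frac{16H}{\gamma^2}\,\mathbb E\,\nu_{\hat M+b'}+\frac{4H}{\epsilon^2}\,z^{\hat\pi}_{\hat M}.$$

The real part of each route measure is the occupancy of a deterministic policy in $\hat M$. So in both cases $y$ is the footprint of a design, of price at most $9G+F\le10G$.

**Parts (a) and (b).** Lemma 2(c) and the Cauchy–Schwarz inequality give

$$V^*(\hat M)-J_M(\hat\pi)\le\sqrt{H\langle z^{\hat\pi}_{\hat M},e^2\rangle}\le\tfrac\epsilon2\sqrt E.$$

If $E<1$, then $\langle y^1,(3e)^2\rangle<1$, so $\min\{3e,2\}\notin\mathcal B(v)$. Applying Lemma 2(a) to $M+e$ and $\hat M+e$ gives

$$W(M)\le W(M+e)\le W(\hat M+3e)<v. \tag{7}$$

**Part (c).** Let $y^\circ$ solve (2) for $M$ at prices $\tilde c$. By (6), $\mathbb E\langle y^\circ,b'^2\rangle\le\tilde\Gamma(M)/G\le1/2$. Since $E<1$, we also have $\mathbb E\langle\nu_{\hat M+b'},e^2\rangle<\gamma^2/(16H)$. By Markov's inequality, with probability at least $1-\frac12-\frac14$ both of the following hold:

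$$\langle y^\circ,b'^2\rangle<1,\qquad\langle\nu_{\hat M+b'},e^2\rangle\le\gamma^2/(4H).$$

Fix such a $b'$. The first inequality and the feasibility of $y^\circ$ give $W(M+b')\le V^*(M)+\gamma$. The second and Lemma 2(b) give $W(\hat M+b')\le W(M+b')+\gamma$. With (6),

$$v\le V^*(M)+4\gamma. \tag{8}$$

It remains to show that $\hat M$ has not overlooked a good policy. Let $\pi^*$ be deterministic and optimal at every real state of $M$, and let $\hat Q,\hat V\in[0,1]$ be its values in $\hat M$. We claim that on $X_D$,

$$Q_{M+e}\ge Q^*+\eta(Q^*-\hat Q).$$

The right side is at most $Q^*+\eta\le2$. By the margin, and because $Q_{M+e}\ge Q_M=Q^*$ at lower levels, it is also at most the third term in (1). For the second term, backward induction and $r+P\hat V\le\hat Q+e$ give

$$r+e+PV_{M+e}\ge Q^*+e+\eta(Q^*-r-P\hat V)\ge Q^*+\eta(Q^*-\hat Q).$$

This proves the claim, and so $W(M+e)\ge V^*(M)+\eta\,(V^*(M)-V^*(\hat M))$. By (7) and (8), $V^*(M)-V^*(\hat M)\le4\gamma/\eta$. Using (8) again, $v-V^*(\hat M)\le8\gamma/\eta=\epsilon/2$. ■

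*Proof of Theorem 2:*

**Prediction.** Let $\mu_t(x)$ be the probability, given the past, that round $t$ records $x$. Let $h_t^r(x)=1-\int\sqrt{f\hat f}$, where $f$ and $\hat f$ are the true and posterior predictive reward densities at $x$. Define $h_t^P$ likewise for next states, and put $h_t=h^r_t+h_t^P$.

Let $Y_t$ be $\sqrt{\hat f/f}$ at the recorded reward, or 1 if nothing is recorded. Its conditional mean is $1-\langle\mu_t,h_t^r\rangle$. Hence $\prod_tY_t\exp\langle\mu_t,h^r_t\rangle$ is a nonnegative supermartingale. By the maximal inequality, it stays below $4/\delta$ with probability at least $1-\delta/4$.

The predictive likelihoods multiply to the average likelihood over $\mathcal M$, so $\prod_tY_t\ge|\mathcal M|^{-1/2}$. The same argument applies to transitions. With probability at least $1-\delta/2$, summing over all phases,

$$\sum_t\langle\mu_t,h^r_t\rangle\le L,\qquad\sum_t\langle\mu_t,h^P_t\rangle\le L. \tag{9}$$

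**From prediction to discrepancy.** The second moments of $f$ and $\hat f$ about $r(x)$ are at most 1 and 2. Factoring $\hat f-f=(\sqrt{\hat f}-\sqrt f)(\sqrt{\hat f}+\sqrt f)$ and using Cauchy–Schwarz gives $(\hat r_t-r)^2\le12h_t^r$. Similarly $\mathrm{TV}^2\le2h^P_t$. So the discrepancy $e_t$ between $M$ and $\hat M_t$ satisfies $e_t^2\le24h_t$.

For an episode, write $z=z^\pi_M$, $\hat z=z^\pi_{\hat M_t}$ and $A=\langle z,h_t\rangle$, and let a subscript $j$ denote restriction to layer $j$. The triangle and data-processing inequalities for Hellinger distance give

$$\|\sqrt{\hat z_{j+1}}-\sqrt{z_{j+1}}\|_2\le\|\sqrt{\hat z_j}-\sqrt{z_j}\|_2+\sqrt{2\langle z_j,h_t\rangle}.$$

Thus $\|\sqrt{\hat z_j}-\sqrt{z_j}\|_2^2\le2HA$ in every layer. Since $e_t\le2$,

$$\langle\hat z,e_t^2\rangle\le2\langle z,e_t^2\rangle+16H^2A\le64H^2A.$$

This episode contributes $3H^2\lambda_t(\pi)z/n$ to $\mu_t$. Summing over experiments, $E_t=\langle y_t,e_t^2\rangle\le24n\langle\mu_t,h_t\rangle$. On the event (9), every phase therefore has

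$$\sum_tE_t\le48nL<2^{-15}T. \tag{10}$$

**Correctness.** This step uses only $\sum_tE_t<T/4$. Suppose the phase stops, and let $\bar v=\min_{t\in I}v_t$. At least $T/4$ closed rounds lie outside $I$, and one of them has $E_t<1$. Lemma 3(b) gives $W(M)\le v_t\le\bar v$ for that round.

The average of $E_t$ over $I$ is below one, and hence so is the average of $\sqrt{E_t}$. By Lemma 3(a) and closedness, the returned mixture has value at least $\bar v-\epsilon/2-\epsilon/2$. The answer is $\epsilon$-correct.

**Cost.** Let $G^*\le F+4\tilde\Gamma(M)$ be the first budget that is at least $2\tilde\Gamma(M)$. In that phase, (10) and Lemma 3(c) show that more than $3T/4$ rounds are closed, so the algorithm stops by then.

Up to the end of that phase, the conditional expected costs sum to $O(LG^*)$, and each round costs at most $F\le G^*$. Using $\exp(u)\le1+2u$ on $[0,1]$ and Markov's inequality, the actual cost is at most $O(LG^*)+G^*\ln(4/\delta)$ with probability at least $1-\delta/4$. This is the first bound in (4). Theorem 1 at prices $\tilde c$ gives the second.

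**The audit.** In case G, apply Lemma 1 with confidence $\delta/4$ to the items $(t,x)$ of the final phase, with weights $16y_t(x)/T$ and predictions $\hat r_t(x)$. Abstain if it rejects. Here $\Phi\le160G$. On $M$, (10) places the weighted error below $2^{-11}$, so the audit accepts within the stated cost with probability at least $1-\delta/4$.

On $N+b$ with $N\in\mathcal M$, the transition bound in (9) still holds with probability at least $1-\delta/4$. Except with probability $\delta/4$, acceptance implies that the squared reward errors, weighted by the $y_t$, sum to less than $T/16$. Then $\sum_tE_t\le T/8+4nL<T/4$. The correctness step applies, because Lemma 3(a) and (b) need only nonnegative rewards. ■

*Proof of Theorem 3:*

**Part 1.** The start state has one action, which leads to a uniformly random one of $k$ states. Each of these has $n$ actions, of which one pays 1 and the rest pay 0. Proposition 1 gives $\Gamma_\gamma\le2(n+1)/\gamma^2$.

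Choose the paying actions independently and uniformly, and reveal rewards without noise. With $B$ samples, at most $2B/n$ states receive $n/2$ samples or more. Until a state reaches that count or its paying action is found, each sample finds that action with probability at most $2/n$. At a state that is neither solved nor heavily sampled, the returned policy succeeds with probability at most $2/n$.

The expected value of the returned policy is thus at most $4B/(kn)+2/n$. For $B\le kn/16$ this is at most $1/2$, whereas success requires at least $\frac34\cdot\frac78$.

**A common construction.** In the remaining parts all levels share their states, $\phi$ is the identity, $\beta_{D-1}=1/8$, and the other tolerances vanish. Rewards occur only in layer $H$. A *$u$-track* is a path of single-action states that pays $u$ at its end. The start state has an action *safe*, which enters a $\frac12$-track. The *swamp* is a state in layer $H$ with $n$ actions, which pay 0 unless stated otherwise.

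We describe a base chain $M^0$ and variants $M^i$, each with $V^*(M^i)=1/2$. The chain $N^j$ is $M^0$ with swamp action $j$ paying 1 at every level. The class consists of the $M^i$ and the $N^j$. In each of them $Q^*$ is nonincreasing in the level, which gives optimism with margin $1/8$. In each part $W(N^j)>1/2+\epsilon$, so no answer is correct for both an $M^i$ and an $N^j$.

Each variant behaves like $M^0$ until one of its modified pairs is sampled. Run the learner on $M^0$ up to the stated budget. In each part, averaging gives an $i$ and a $j$ whose modifications are each encountered with probability at most $1/10$. Success on $M^i$ with probability $3/4$ would then imply an error on $N^j$ with probability at least $3/4-2/10>1/4$.

To bound $\Gamma_\gamma$, we use the following consequence of Cauchy–Schwarz. If a set $K$ of pairs satisfies

$$W(M^i+b)\le\tfrac12+\sum_{x\in K}b(x) \tag{11}$$

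for all $b$, then weight $|K|/\gamma^2$ on each pair of $K$ is feasible in (2).

**Part 2.** A second action, *go*, begins a sequence of single-action states. Each state is the word listing the levels at which the previous steps were executed. Step $H-1$ leads to the swamp. There are $n$ nonincreasing words $i$ of length $H-1$ over $\{1,\dots,D\}$. In $M^i$, the pair that would complete the word $i$ leads to a $0$-track instead.

Let $K$ contain the real *safe* path and the path through the levels that spells $i$. Descending along $i$ in (1) adds tolerance at most $1/8$, so (11) holds with $|K|=2H$. Each sample meets the modifications of at most one $M^i$ and one $N^j$, which gives the bound $n/10$.

**Part 3.** Put $q=4\epsilon$. In the real world, *go* leads to a single-action state. That state moves to the swamp with probability $q$, and otherwise to the end of the $\frac12$-track. A third action, *lobby*, leads to a state with $\lceil n/q\rceil$ actions, called doors, each leading to a $0$-track. In $M^i$, real door $i$ leads to the swamp.

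The simulator is the same in all chains. It copies the real level of $M^0$, except that *lobby* enters a $0$-track and every swamp action pays 1.

Let $K$ consist of the real *safe* path, the first two real pairs of *go*, and the simulated *lobby* path. Put weight $9/\gamma^2$ on $K$ and weight 4 on each real swamp action. If $\langle y,b^2\rangle<1$, then $b<\gamma/3$ on $K$ and $b<1/2$ in the real swamp, so $W(M^i+b)\le1/2+\gamma$. Hence $\Gamma_\gamma(M^i)=O(n)$, and also $F=O(n)$.

Here $W(N^j)=1/2+2\epsilon$. On $M^0$, a real episode meets a uniformly chosen door, or a uniformly chosen swamp action, with probability at most $q/n$. This gives the bound $n/(10q)$.

**Part 4.** In the real world, *go* passes through single-action states $g_2$ and $g_3$ to the swamp, and *lobby* enters a $0$-track. In the simulator, *go* and $g_2$ enter a $1$-track, $g_3$ leads to the swamp, and *lobby* leads to a state with $n$ doors. At both levels the doors enter a $0$-track. In $M^i$, simulated door $i$ leads to $g_3$, and simulated $g_3$ enters the $0$-track.

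Let $K$ contain the real *safe* and *lobby* paths, the real pairs at *go* and $g_2$, and the two simulated pairs from $g_3$ onward. Then (11) holds with $|K|=12$. Episodes cannot reach simulated $g_3$ except through door $i$, and each episode tries at most one door and one swamp action. This gives the bound $n/10$.

**Part 5.** Use the construction of part 3 with $q=1$ and arbitrary $n$. Each sample tries at most one door or swamp action, which gives the bound $n/10$.

Suppose $M^i+b$ is optimistic. The real value of *lobby* is then at most $1/8$ plus the bonuses on the simulated *lobby* path. Because of door $i$, this also bounds every real swamp reward. So (11) holds for all such $b$, with the eight pairs $K$ of part 3. Auditing them costs $O(1)$. ■

## REFERENCES

[1] M. Cutler, T. J. Walsh, and J. P. How, "Real-world reinforcement learning via multifidelity simulators," *IEEE Trans. Robot.*, vol. 31, no. 3, 2015.

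[2] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl, "Knows what it knows: A framework for self-aware learning," *Mach. Learn.*, vol. 82, no. 3, 2011.

[3] A. L. Strehl, L. Li, and M. L. Littman, "Reinforcement learning in finite MDPs: PAC analysis," *J. Mach. Learn. Research*, vol. 10, 2009.

[4] T. A. Mann and Y. Choe, "Directed exploration in reinforcement learning with transferred knowledge," in *European Workshop Reinforcement Learn.*, 2012.

[5] N. Golowich and A. Moitra, "Can Q-learning be improved with advice?" in *Conf. Learn. Theory*, 2022.

[6] A. Gupta, A. Pacchiano, Y. Zhai, S. M. Kakade, and S. Levine, "Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity," in *Adv. in Neural Inf. Process. Syst.*, 2022.

[7] N. Jiang, "PAC reinforcement learning with an imperfect model," in *AAAI Conf. Artificial Intell.*, 2018.

[8] R. Dechter and J. Pearl, "Generalized best-first search strategies and the optimality of A\*," *J. ACM*, vol. 32, no. 3, 1985.

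[9] K. Kandasamy, G. Dasarathy, B. Póczos, and J. Schneider, "The multi-fidelity multi-armed bandit," in *Adv. in Neural Inf. Process. Syst.*, 2016.

[10] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, and M. Restelli, "Optimal multi-fidelity best-arm identification," arXiv:2406.03033, 2024.

[11] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Beyond no regret: Instance-dependent PAC reinforcement learning," in *Conf. Learn. Theory*, 2022.

[12] A. Tirinzoni, A. Al-Marjani, and E. Kaufmann, "Near instance-optimal PAC reinforcement learning for deterministic MDPs," in *Adv. in Neural Inf. Process. Syst.*, 2022.

[13] A. Al-Marjani, A. Tirinzoni, and E. Kaufmann, "Towards instance-optimality in online PAC reinforcement learning," arXiv:2311.05638, 2023.

[14] C. Kone and K. Jamieson, "Optimal posterior sampling for policy identification in tabular Markov decision processes," arXiv:2605.03921, 2026.

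[15] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, no. 3, 1997.

[16] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Research*, vol. 17, 2016.

[17] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: Toward a non-asymptotic theory," in *Conf. Learn. Theory*, 2023.

[18] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," in *Int. Conf. Learn. Representations*, 2023.

[19] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[20] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," in *Conf. Comput. Learn. Theory*, 1995.

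[21] T. Grossman, I. Komargodski, and M. Naor, "Instance complexity and unlabeled certificates in the decision tree model," in *Innovations in Theoretical Comput. Sci.*, 2020.

[22] O. Goldreich, *Introduction to Property Testing*. Cambridge, U.K.: Cambridge Univ. Press, 2017.
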